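# Limits of CE-LoRA: Optimal Gradient Contraction for a Given Memory Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

CE-LoRA accelerates backpropagation through a frozen weight matrix by combining a few of its rows with a precomputed low-rank correction. Its convergence guarantee depends on a contraction constant $\delta$, which is assumed rather than derived. This paper determines the best $\delta$ that any such scheme can guarantee. Suppose that the frozen matrix has rank $d$, that $N$ arbitrary precomputed rows are stored, and that $s$ of them are activated for a batch of $b$ tokens. We prove that, for all values of these parameters,
$$
\delta^\star=\Theta\Big(\min\Big\{1,\ \frac sd\Big(1+\frac{\min\{d,\log(N/d)\}}{b}\Big)\Big\}\Big).
$$
We also find the exact leading constant when $b+N/d\to\infty$ and $(s/d)\log(N/d)\to0$. Known volume bounds have $\log(N/s)$ in place of $\log(N/d)$. We close this gap with two tools: a correlation inequality for Hilbert series, which produces a polynomial of low degree along every stored row, and the polynomial plank method, which turns its maximizer into a hard gradient.

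## 1 Introduction

Low-Rank Adaptation (LoRA) [1] freezes the pre-trained weights of a model, but its backward pass still multiplies by them in full. Chen, He, Hu, Yuan and Yuan [2] proposed CE-LoRA to reduce this cost. Their Approximated Matrix Multiplication (AMM) uses only the most important rows of a frozen matrix. Their Double-LoRA mechanism stores a few extra rows, obtained from an SVD, to reduce the resulting error.

Their analysis assumes that the squared relative gradient error is at most $1-\delta$, and their iteration bound scales as $\delta^{-5/2}$. For orthonormal rows, keeping a fraction $p$ guarantees $\delta=p$. Since the weights never change, much more elaborate preprocessing is possible. One could store an oblique basis, a redundant frame, or a correction unrelated to the SVD. This leads to the following question:

> *If the frozen weights may be re-encoded as any collection of rows within a given memory budget, how large a contraction constant can AMM guarantee?*

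The question is one of worst-case sparse approximation with an optimally designed dictionary. The best general bound we know of, due to Mulayoff and Michaeli [3], adds up the volumes covered by the $\binom Ns$ possible selections. For one token it gives $\delta=O(p\log(eN/s))$, where $p=s/d$. This leaves room for a gain of $\log(1/p)$ from merely doubling the memory. Testing on random gradients cannot exclude that gain, because a random vector already has about $2p\log(1/p)$ of its energy in its $s$ largest coordinates when $p$ is small.

We show that the gain cannot be guaranteed. It is not enough to find a gradient that is weakly correlated with each stored row, since nearly dependent rows can span directions far from all of them. We work instead with the *degree of a polynomial along a subspace*, which is subadditive under linear spans regardless of conditioning. We construct a polynomial with high total degree and low degree along each stored row. Its maximizer on the sphere is then hard for all selections at once.

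Our contributions are the following.

- We prove that every dictionary has a gradient on which each active row contributes at most $O(1+\log(N/d)/b)/d$ of the energy (Theorem 4.2).
- We give matching constructions. They determine the order of the optimal contraction for all parameters (Theorem 4.3) and its asymptotic constant (Theorem 4.4).
- We determine the value of a small correction when nearly all rows are active. One extra row improves the exponent of the error, and further rows, up to an explicit threshold, improve only the constant (Theorem 4.6).

## 2 Preliminaries

### 2.1 Row-Selection Schemes

Let $\mathbf W_0\in\mathbb R^{m\times n}$ be frozen, and let $\mathbf G\in\mathbb R^{m\times b}$ be the output gradient of $b$ tokens that share an index set. The backward pass needs $\mathbf Y=\mathbf W_0^\top\mathbf G$. CE-LoRA writes $\mathbf W_0=\mathbf W_s+\mathbf B_0\mathbf A_0$, with $\mathbf A_0\in\mathbb R^{r_0\times n}$, and returns
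$$
\hat{\mathbf Y}=\mathbf W_s[\mathcal I,:]^\top\mathbf G[\mathcal I,:]+\mathbf A_0^\top(\mathbf B_0^\top\mathbf G).
$$

A *row-selection scheme* stores vectors $\mathbf a_1,\dots,\mathbf a_N\in\mathbb R^n$, called its rows, and returns
$$
\hat{\mathbf Y}=\sum_{i\in I}\mathbf a_i\mathbf c_i^\top,\qquad |I|\le s,\quad \mathbf c_i\in\mathbb R^b .
$$
CE-LoRA is such a scheme, with $N=m+r_0$ and $s=|\mathcal I|+r_0$. A scheme is *$\delta$-contractive* if
$$
\|\hat{\mathbf Y}-\mathbf Y\|_F^2\le(1-\delta)\|\mathbf Y\|_F^2\quad\text{for every }\mathbf G. \tag{1}
$$

Condition (1) is necessary for the gradient-error assumption of [2, Assumption 4.4] to hold on all tasks. To see this, place $\mathbf W_0$ after a linear layer that carries the only adapter, and take $\mathbf B=0$ and $\mathbf A\mathbf x=\mathbf I_b$. The parameter gradient is then $(\mathbf G_{\mathbf A},\mathbf G_{\mathbf B})=(0,\mathbf Y)$. Under the squared loss, the labels can make $\mathbf G$ arbitrary.

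### 2.2 The Optimal Contraction Constant

Let $d=\operatorname{rank}\mathbf W_0$. The columns of $\mathbf Y$ range over the row space of $\mathbf W_0$, which we identify isometrically with $\mathbb R^d$. Projecting the stored rows onto this space cannot increase the error. For a given $I$, the best output is $\Pi_I\mathbf Y$, where $\Pi_I$ is the orthogonal projector onto $\operatorname{span}\{\mathbf a_i:i\in I\}$.

Hence, for *every* frozen matrix of rank $d$, the supremum of the achievable constants in (1) is
$$
\delta^\star(d,N,s,b)=\sup_{\mathbf a_1,\dots,\mathbf a_N\in\mathbb R^d}\ \min_{\mathbf Y\in\mathbb R^{d\times b},\,\|\mathbf Y\|_F=1}\ \max_{|I|\le s}\|\Pi_I\mathbf Y\|_F^2 .
$$
The same projection argument shows that $\delta^\star$ is nonincreasing in $d$, so constructions may pad $\mathbf Y$ with zero rows.

Throughout, $1\le s<d\le N$ and $b\ge1$. We write
$$
p=s/d,\qquad \eta=1-p,\qquad R=N/d .
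$$
Keeping the $s$ largest rows of $\mathbf Y$, which we call *top-$s$ selection*, gives $\delta^\star\ge p$. Logarithms are natural, and $c,C$ denote positive absolute constants.

Let $h(x)=x-1-\log x$, and let $K:[0,\infty)\to[1,\infty)$ be the inverse of $h$ on $[1,\infty)$. The function $K$ is increasing and concave, and
$$
K(0)=1,\qquad 1+t\le K(t)\le 1+\sqrt{2t}+t. \tag{2}
$$
The upper bound follows from $\log(1+z+z^2/2)\le z$ with $z=\sqrt{2t}$.

## 3 Re-Encoding the Frozen Weights

### 3.1 Block Codebooks

Split the coordinates into $q=\lceil d/k\rceil$ blocks of length $k$, and store a copy of one codebook $\mathcal C\subset\mathbb R^k$ in each block. Given $\mathbf Y$, activate codewords only in the blocks or directions that carry the most energy.

Block dictionaries were used in [3] with $k=d/s$, so that every block is active. We take $k$ of order $\log R$, independently of $s$, and select among the blocks.

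### 3.2 Rank-One Double-LoRA

Store the coordinate vectors $\mathbf e_1,\dots,\mathbf e_d$ and the all-ones vector $\mathbf 1$. Let $\mathbf y_i^\top$ be the rows of $\mathbf Y$. Find a set $J$ of $d-s+1$ rows that lie close to a common point $\boldsymbol\mu$, and return
$$
\hat{\mathbf Y}=\mathbf 1\boldsymbol\mu^\top+\sum_{i\notin J}\mathbf e_i(\mathbf y_i-\boldsymbol\mu)^\top. \tag{3}
$$
The discarded rows now only have to be similar to one another. If $\mathbf W_0$ has orthonormal rows, the extra stored vector is their sum.

### 3.3 Complexity Analysis

A row-selection scheme stores $Nn$ numbers and spends $2sbn$ FLOPs on the final product. We do not charge for finding $I$ or the coefficients. Our impossibility results therefore apply to every implementation. Our constructions show tightness within this model and make no claim about running time. Table 1 compares the resulting bounds with earlier ones.

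**Table 1.** Bounds on $\delta^\star/p$, the contraction per unit of computation.

| Source | Range | Bound |
|---|---|---|
| Volume argument [3] | $b=1$ | $O(\log(eN/s))$ |
| Convex geometry [4, 5, 6] | $s=b=1$ | $O(\log(2R))$ |
| Polynomial planks [7] | $N=d$, $b\ge2$ | exactly $1$ |
| Theorem 4.3 | all parameters | $\Theta(\min\{1/p,\ 1+\min\{d,\log R\}/b\})$ |
| Theorem 4.4 | $b+R\to\infty$, $p\log R\to0$ | $(1+o(1))\,K(2\log R/b)$ |

## 4 Contraction Analysis

We begin with the order of choices implicit in the definition of $\delta^\star$.

**Assumption 4.1 (Frozen Dictionary).** The stored rows may depend arbitrarily on $\mathbf W_0$, but they are fixed before the gradient is chosen. The index set and coefficients may depend arbitrarily on $\mathbf W_0$, $\mathbf G$, the training history and random bits.

No incoherence or conditioning assumption is made.

**Theorem 4.2.** *Let $\beta=\lceil b/2\rceil$ and $\gamma\in(0,1)$. For any $\mathbf a_1,\dots,\mathbf a_N\in\mathbb R^d$ there is a nonzero $\mathbf Y\in\mathbb R^{d\times b}$ such that, for all $I\subseteq[N]$ simultaneously,*
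$$
\|\Pi_I\mathbf Y\|_F^2\le\kappa\,\frac{|I|}{d}\,\|\mathbf Y\|_F^2,
\qquad
\kappa=\frac{2\beta}{b}\cdot\frac{K\big(\beta^{-1}\log(1+2R/\gamma^2)\big)}{1-\gamma/\sqrt\beta}. \tag{4}
$$
*In particular,*
$$
\delta^\star\le p\left(1+C\sqrt{\frac{\log 2R}{b}}+C\,\frac{\log 2R}{b}\right). \tag{5}
$$

Block codebooks give matching lower bounds on $\delta^\star$.

**Theorem 4.3.** *For all $1\le s<d\le N$ and $b\ge1$, with absolute implied constants,*
$$
\delta^\star=\Theta\Big(\min\Big\{1,\ p\Big(1+\frac{\min\{d,\log R\}}b\Big)\Big\}\Big).
$$

**Theorem 4.4.** *Along any sequence of parameters with $b+R\to\infty$ and $p\log R\to0$,*
$$
\delta^\star=(1+o(1))\;p\,K\Big(\frac{2\log R}{b}\Big).
$$

For example, take one token and $R=\log(1/p)$, with $p\to0$. Then $\delta^\star\sim2p\log\log(1/p)$, whereas the volume argument allows $2p\log(1/p)$. The squared error $1-\delta^\star$ tends to one here, so estimates of that error up to constant factors say nothing about $\delta^\star$.

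Inequality (5) has two immediate consequences.

**Corollary 4.5.** *Under Assumption 4.1:*

1. *If $\mathbf W_0$ has full row rank and $r_0\le m$, a $\delta$-contractive CE-LoRA layer satisfies*
$$
\delta\le\frac{|\mathcal I|+r_0}{m}\Big(1+\frac C{\sqrt b}\Big)
$$
*for every choice of low-rank factors, importance scores and rescalings.*
2. *A scheme with $\delta\ge(1+\lambda)p$, where $\lambda>0$, must store $N\ge\frac d2\exp\big(cb\min\{\lambda,\lambda^2\}\big)$ rows.*

Consider any convergence guarantee whose iteration count grows at least as fast as $1/\delta$, as that of [2] does. Relative to exact multiplication with $d$ rows, the saving it can certify on this product is at most $\delta^\star/p$. With $N=O(d)$, this factor is $1+O(b^{-1/2})$. Larger certified savings must use properties of the gradients that actually occur, or a different analysis.

We finally consider $p$ close to one, where the quantity of interest is $1-\delta^\star$.

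**Theorem 4.6.** *With absolute implied constants:*

1. *If $N=d$, then $1-\delta^\star=\eta$ for $b\ge2$, and $1-\delta^\star=\Theta(\eta^2)$ for $b=1$.*
2. *If $N=d+r$ with $1\le r\le \eta d/\log(e/\eta)$, then $1-\delta^\star=\Theta(\eta^{1+2/b})$. Scheme (3) attains this order.*

The lower bounds on the error in part 1 are due to [7], and we include that part as the baseline. For one token, the optimal squared error falls from order $\eta$ for an orthonormal basis to $\eta^2$ for an oblique basis, and to $\eta^3$ with one extra row.

All proofs appear in Appendix A.

## 5 Related Works

**Approximate Backpropagation.** Column-row sampling was analyzed by Drineas, Kannan and Mahoney [8], and meProp [9] applied top-$s$ selection to activation gradients. CE-LoRA [2] adds a correction that exploits frozen weights. Shifting activations by their mode before pruning, an idea close to (3), appears in [10].

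**Universal Sparse Representation.** DeVore and Temlyakov [11] studied sparse approximation with general dictionaries in finite dimensions, and Akçakaya and Tarokh [12] gave average-case lower bounds. The closest formulation to ours is that of Mulayoff and Michaeli [3], who treat $b=1$. Their worst-case bounds on the required redundancy differ by a factor of about $p^{-2}\log(1/p)$, and they note that these bounds may be inaccurate for small $p$. For $s=b=1$, the order $\log(2N/d)/d$ is classical [4, 5, 6]. Theorem 4.2 extends that bound from individual vectors to all their spans.

**Polynomial Plank Theorems.** Maximizing a polynomial to find a point far from its zeros was developed by Ball [13], Ortega-Moreno [14], and Glazyrin, Karasev and Polyanskii [7]. Corollary 1.8 of [7] settles the complex problem for $N=d$, using the product of the dual basis. For $N>d$, Corollary 1.9 there treats single vectors and bounds the squared correlation by $1-(d-1)/N$. Our Lemma A.3 is a form of their argument. The new step is the polynomial of Lemma A.2, which handles redundant dictionaries and batches. It uses the apolarity between multiple points and powers of linear forms [15]. For $\beta=1$, Lemma A.1 is an elementary Hilbert series estimate of the kind used by Fröberg [16].

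## 6 Conclusion

We determined the optimal worst-case contraction of row-selection schemes for frozen layers. Multiplying the memory by $R$ improves the baseline $\delta=p$ by at most a factor of order $1+\log R/b$, and block codebooks attain the optimum. The exact constant remains open when $N>d$ and both $b$ and $R$ stay bounded. We also do not give an efficient algorithm for finding the hard gradient. The results concern worst-case gradients with $s<d$, and they are consistent with the empirical performance reported in [2].

## Appendix A: Missing Proofs

### A.1 Proof of Theorem 4.2

We first establish three lemmas.

Let $S=\mathbb C[\partial_1,\dots,\partial_\nu]$ act by differentiation on polynomials on $\mathbb C^\nu$. For a subspace $E\subseteq\mathbb C^\nu$, let $(E)^{k+1}$ be the ideal generated by products of $k+1$ derivatives in directions from $E$. A polynomial $F$ has *degree at most $k$ along $E$* if this ideal annihilates it.

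This notion is subadditive. If $F$ has degree at most $k$ along $E$ and at most $k'$ along $E'$, then it has degree at most $k+k'$ along $E+E'$. Indeed, expand a product of $k+k'+1$ derivatives along $E+E'$. Every term has at least $k+1$ factors from $E$ or at least $k'+1$ from $E'$.

Fix $t\in(0,1)$. For a homogeneous ideal $\mathfrak a\subseteq S$, define its normalized Hilbert series
$$
\pi(\mathfrak a)=(1-t)^\nu\sum_{D\ge0}\dim(S/\mathfrak a)_D\,t^D .
$$
It is invariant under linear changes of variables, and $\pi(0)=1$. Let $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_\nu)$ have independent entries with $\mathbb P(\alpha_i=a)=(1-t)t^a$ for $a=0,1,\dots$.

**Lemma A.1.** *If $\dim E=\beta$, then*
$$
\pi\big(\mathfrak a+(E)^{k+1}\big)\ge\pi(\mathfrak a)\,\mathbb P(\alpha_1+\dots+\alpha_\beta\le k).
$$

*Proof.* Change variables so that $E$ corresponds to $\partial_1,\dots,\partial_\beta$. Call the degree of a monomial in these variables its $E$-degree. Order monomials first by total degree. Within a total degree, declare those of *smaller* $E$-degree to be larger, and break ties lexicographically. This is a monomial order.

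Let $\mathcal B\subseteq\mathbb N^\nu$ be the set of exponents of monomials that are not leading monomials of elements of $\mathfrak a$. These monomials form a basis of $S/\mathfrak a$, so $\pi(\mathfrak a)=\mathbb P(\boldsymbol\alpha\in\mathcal B)$. The set $\mathcal B$ is downward closed. So is the set $\mathcal D$ of exponents with $E$-degree at most $k$.

We claim that the monomials indexed by $\mathcal B\cap\mathcal D$ are linearly independent modulo $\mathfrak a+(E)^{k+1}$. Otherwise, some nonzero homogeneous combination $f$ of them equals $g+g'$, with $g\in\mathfrak a$ and $g'\in(E)^{k+1}$ homogeneous of the same degree. Every monomial of $g'$ has $E$-degree above $k$, so it is smaller than every monomial of $f$. Thus $g=f-g'$ has its leading monomial in $\mathcal B$, a contradiction.

Harris's inequality [17] states that two decreasing events of independent real random variables are positively correlated. Therefore
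$$
\pi\big(\mathfrak a+(E)^{k+1}\big)\ge\mathbb P(\boldsymbol\alpha\in\mathcal B\cap\mathcal D)\ge\mathbb P(\boldsymbol\alpha\in\mathcal B)\,\mathbb P(\boldsymbol\alpha\in\mathcal D).\qquad\square
$$

Write $\Gamma_a$ for a sum of $a$ independent exponential variables of mean one.

**Lemma A.2.** *Let $E_1,\dots,E_N\subseteq\mathbb C^\nu$ have dimension $\beta$, and suppose that $x,y>0$ satisfy*
$$
\mathbb P(\Gamma_\nu\le y)<\mathbb P(\Gamma_\beta\le x)^N. \tag{6}
$$
*Then there are integers $k\ge0$ and $D\ge1$ with $k/D\le x/y$, and a nonzero homogeneous polynomial of degree $D$ that has degree at most $k$ along every $E_i$.*

*Proof.* Choose $L$ so large that (6) still holds with $y+\nu/L$ in place of $y$. Put $t=e^{-1/L}$ and $k=\lfloor Lx\rfloor$. We may realize $\alpha_i=\lfloor L\xi_i\rfloor$ with independent mean-one exponential variables $\xi_i$.

Let $\mathfrak a=\sum_i(E_i)^{k+1}$. Applying Lemma A.1 $N$ times gives
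$$
\pi(\mathfrak a)\ge\mathbb P(\Gamma_\beta\le x)^N>\mathbb P(\Gamma_\nu\le y+\nu/L)\ge\mathbb P\Big(\sum_i\alpha_i\le Ly\Big).
$$
The right side equals $(1-t)^\nu\sum_{D\le Ly}\dim S_D\,t^D$. Hence $(S/\mathfrak a)_D\ne0$ for some $D>Ly$, and this $D$ satisfies $k/D\le x/y$.

Differentiation is a nondegenerate pairing between $S_D$ and the homogeneous polynomials of degree $D$. Since $\mathfrak a_D\ne S_D$, some nonzero homogeneous $F$ of degree $D$ is annihilated by $\mathfrak a_D$.

If $f\in\mathfrak a$ is homogeneous of degree $D'\le D$, then $fF$ is homogeneous of degree $D-D'$ and is annihilated by $S_{D-D'}$. Hence $fF=0$. Operators of degree above $D$ annihilate $F$ automatically. So all of $\mathfrak a$ annihilates $F$. $\square$

**Lemma A.3** (cf. [7, Remark 2.2]). *Let $F\neq0$ be homogeneous of degree $D\ge1$, and let $\mathbf z$ maximize $|F|$ on the unit sphere of $\mathbb C^\nu$. If $F$ has degree at most $k$ along $E$, the projection of $\mathbf z$ onto $E$ has squared norm at most $k/D$.*

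*Proof.* Normalize so that $|F(\mathbf z)|=1$. Write $\mathbf z=\mathbf u+\mathbf v$ with $\mathbf u\in E$ and $\mathbf v\perp E$, and let $a=\|\mathbf u\|^2$. The polynomial $f(w)=F(w\mathbf u+\mathbf v)$ has degree at most $k$. By homogeneity,
$$
|f(w)|\le(1-a+a|w|^2)^{D/2}.
$$
For $0<\rho<1$, apply the maximum principle to $f(w)/w^k$ on $\{|w|\ge\rho\}\cup\{\infty\}$. This gives
$$
1=|f(1)|\le\rho^{-k}(1-a+a\rho^2)^{D/2}.
$$
The logarithm of the right side is nonnegative for $\rho<1$ and zero at $\rho=1$. Its derivative at $1$, which is $Da-k$, is therefore nonpositive. $\square$

We can now prove the theorem.

*Proof of Theorem 4.2.* We may assume that all $\mathbf a_i$ are nonzero. Take $\mathbb C^\nu=\mathbb C^{d\times\beta}$ and $E_i=\{\mathbf a_i\mathbf v^\top:\mathbf v\in\mathbb C^\beta\}$. Put
$$
u=\log(1+2R/\gamma^2),\qquad x=\beta K(u/\beta),\qquad y=d\beta\,(1-\gamma/\sqrt\beta).
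$$

Chernoff's bound gives $\mathbb P(\Gamma_\beta>x)\le e^{-\beta h(x/\beta)}=e^{-u}$. Since $-\log(1-e^{-u})<1/(e^u-1)=\gamma^2/(2R)$, we obtain
$$
\mathbb P(\Gamma_\beta\le x)^N>e^{-\gamma^2d/2}.
$$
The lower-tail Chernoff bound and the inequality $h(1-z)\ge z^2/2$ give
$$
\mathbb P(\Gamma_{d\beta}\le y)\le e^{-d\beta\,h(1-\gamma/\sqrt\beta)}\le e^{-\gamma^2d/2}.
$$
Thus (6) holds.

Let $F$ be the polynomial from Lemma A.2, and let $\mathbf Z$ maximize $|F|$ on the unit sphere. By subadditivity, $F$ has degree at most $|I|k$ along $\sum_{i\in I}E_i$. The orthogonal projection of $\mathbf Z$ onto that space is $\Pi_I\mathbf Z$. Lemma A.3 yields
$$
\|\Pi_I\mathbf Z\|_F^2\le|I|\,x/y\qquad\text{for every }I.
$$

Since $\Pi_I$ is real, the matrix $[\operatorname{Re}\mathbf Z,\operatorname{Im}\mathbf Z]$ has unit norm and satisfies the same inequalities. It has $2\beta$ columns. If $b$ is odd, delete its shortest column. In either case, the resulting $\mathbf Y\in\mathbb R^{d\times b}$ satisfies
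$$
\|\mathbf Y\|_F^2\ge\frac b{2\beta},\qquad\|\Pi_I\mathbf Y\|_F^2\le|I|\,\frac xy .
$$
This proves (4).

For (5), take $\gamma=1/2$. Then use (2), together with $2\beta/b\le1+1/b$ and $(1-\gamma/\sqrt\beta)^{-1}\le1+1/\sqrt\beta$. $\square$

### A.2 Proof of Theorem 4.3

Put $\ell=\min\{d,\log R\}$. We use the standard fact that the unit sphere and unit ball of $\mathbb R^k$ have $\tau$-nets of size at most $(1+2/\tau)^k$.

*Upper bound.* Clearly $\delta^\star\le1$, and (5) gives $\delta^\star\le Cp(1+\log R/b)$. Taking $\mathbf Y$ with $\min\{b,d\}$ orthonormal columns and the remaining columns zero gives
$$
\delta^\star\le\frac{s}{\min\{b,d\}}\le p\Big(1+\frac db\Big).
$$
These three bounds give the claim.

*Lower bound.* If $\ell\le4$, the bound $\delta^\star\ge p$ suffices. Otherwise let $k=\lfloor\ell/2\rfloor\ge\max\{2,\ell/4\}$. Use as codebook a $\frac12$-net of the unit sphere of $\mathbb R^k$, with at most $5^k\le R$ points. There are $q=\lceil d/k\rceil\le2d/k\le d$ blocks, so at most $N$ rows are stored.

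Given $\|\mathbf Y\|_F=1$, take an SVD of each $k\times b$ block. In total there are at most $qb$ pairs $(\sigma,\mathbf u)$ of a nonzero singular value and its left singular vector, and $\sum\sigma^2=1$. Select the $s$ pairs with the largest $\sigma$, or all pairs if there are fewer. For each selected pair, activate a codeword within distance $1/2$ of $\mathbf u$.

The projector $\Pi_I$ is block diagonal, and each selected $\mathbf u$ satisfies $\|\Pi_I\mathbf u\|^2\ge3/4$. Hence
$$
\|\Pi_I\mathbf Y\|_F^2=\sum\sigma^2\|\Pi_I\mathbf u\|^2\ge\frac34\min\Big\{1,\frac s{qb}\Big\}\ge\frac34\min\Big\{1,\frac{p\ell}{8b}\Big\}.
$$
Together with $\delta^\star\ge p$, this completes the proof. $\square$

### A.3 Proof of Theorem 4.4

Write $K_0=K(2\log R/b)$. By concavity, $K(\lambda t)\le\lambda K(t)$ for $\lambda\ge1$, and the reverse inequality holds for $0\le\lambda\le1$.

*Upper bound.* Apply (4) with $\gamma=1/\log(8R)$, and let $u=\log(1+2R/\gamma^2)$. Passing to subsequences, we may assume that each of $b$ and $R$ is bounded or tends to infinity.

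- If $R$ is bounded, then $b\to\infty$ and $\kappa\to1$, while $K_0\ge1$.
- If $R\to\infty$, then $\gamma\to0$ and $u\sim\log R$. For bounded $b$, (2) shows that both $\kappa$ and $K_0$ are asymptotic to $2\log R/b$. For $b\to\infty$, we have $2\beta/b\to1$, and concavity gives $\kappa\le(1+o(1))K_0$.

Thus $\delta^\star\le(1+o(1))pK_0$.

*Lower bound.* Fix $\epsilon\in(0,1/4)$. When $K_0\le1+\epsilon$, top-$s$ selection gives $\delta^\star\ge pK_0/(1+\epsilon)$. We may therefore assume $K_0>1+\epsilon$. Then $b=O_\epsilon(\log R)$, so $R\to\infty$.

Let $k=\lceil4\log R/h(1+\epsilon)\rceil$ and $q=\lceil d/k\rceil$. Since $pk\to0$, eventually $q\ge s$, and $qk\sim d$. Draw a codebook of $\lfloor R\rfloor$ independent standard Gaussian vectors in $\mathbb R^k$. Its $q$ copies use at most $N$ rows. By Chernoff's bound, with probability at least $1-1/R$, every codeword has squared norm at most $(1+\epsilon)k$.

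Fix $\mathbf V\in\mathbb R^{k\times b}$ with $\|\mathbf V\|_F=1$, and let $\lambda_1,\dots,\lambda_b$ be the eigenvalues of $\mathbf V^\top\mathbf V$. For a codeword $\mathbf g$,
$$
\|\mathbf V^\top\mathbf g\|^2\overset{d}{=}\frac{\chi_b^2}{b}\,X,\qquad X=b\sum_i\lambda_i\theta_i^2,
$$
where $\boldsymbol\theta$ is uniform on the unit sphere of $\mathbb R^b$ and independent of $\chi_b^2$. We have $\mathbb EX=1$ and, by convexity, $\mathbb EX^2\le b^2\,\mathbb E\theta_1^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(X\ge1-\epsilon)\ge\epsilon^2/3$.

For $x\ge1$, integrating the chi-square density over $[bx,bx+1]$ and using Stirling's formula gives
$$
\mathbb P(\chi_b^2\ge bx)\ge\frac{c}{x\sqrt b}\,e^{-bh(x)/2}.
$$
Take $x=K(2(1-\epsilon)\log R/b)\ge(1-\epsilon)K_0$. Then $e^{-bh(x)/2}=R^{-1+\epsilon}$, and both $x$ and $b$ are $O_\epsilon(\log R)$. For large $R$ it follows that
$$
\mathbb P\Big(\|\mathbf V^\top\mathbf g\|\ge(1-\epsilon)\sqrt{K_0}\Big)\ge R^{-1+\epsilon/2}.
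$$
So all codewords fail this inequality with probability at most $\exp(-R^{\epsilon/2}/2)$.

The unit sphere of $\mathbb R^{k\times b}$ has an $\epsilon/\sqrt{2k}$-net whose size has logarithm $O_\epsilon(kb\log k)=o(R^{\epsilon/2})$. A union bound therefore gives a codebook that satisfies the norm bound and succeeds at every net point.

Moving from a net point to a nearby $\mathbf V$ changes $\|\mathbf V^\top\mathbf g\|$ by at most $\epsilon\le\epsilon\sqrt{K_0}$. Hence every unit $\mathbf V$ has a codeword with
$$
\frac{\|\mathbf V^\top\mathbf g\|^2}{\|\mathbf g\|^2}\ge\frac{(1-2\epsilon)^2}{1+\epsilon}\cdot\frac{K_0}{k}.
$$

Activate such a codeword in each of the $s$ blocks of $\mathbf Y$ with the largest norm. These blocks hold at least a fraction $s/q$ of the energy, so
$$
\delta^\star\ge\frac{(1-2\epsilon)^2}{1+\epsilon}\cdot\frac{s}{qk}\,K_0 .
$$
Since $s/(qk)\sim p$ and $\epsilon$ is arbitrary, the theorem follows. $\square$

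### A.4 Proof of Theorem 4.6

Let $j=d-s=\eta d$.

*Part 1, lower bounds on the error.* If the $d$ stored rows are dependent, choose the columns of $\mathbf Y$ orthogonal to all of them. Otherwise we use two results of [7].

- By Corollary 1.8 there, some unit $\mathbf z\in\mathbb C^d$ has distance at least $\sqrt{j/d}$ from the complex span of any $s$ rows. For $b\ge2$, take $\mathbf Y=[\operatorname{Re}\mathbf z,\operatorname{Im}\mathbf z,0,\dots,0]$. This gives $1-\delta^\star\ge\eta$.
- Apply Theorem 1.14 and Remark 4.2 there to the dual basis, with weights $1/(ed)$. They give a real unit vector at angular distance at least $j/(ed)$ from the span of any $s$ rows. Hence $1-\delta^\star\ge\sin^2(\eta/e)$ for $b=1$.

*Part 1, constructions.* Top-$s$ selection handles $b\ge2$. For $b=1$ we may assume $\eta\le1/2$, since otherwise the claim is trivial. Form $j$ blocks of $M=\lfloor1/\eta\rfloor$ coordinates, and represent any remaining coordinates exactly.

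In each block, choose linearly independent unit vectors $\mathbf u_1,\dots,\mathbf u_M$ with $\mathbf u_i$ within $\epsilon$ of
$$
\big(\cos(\pi i/M),\ \sin(\pi i/M),\ 0,\dots,0\big),
$$
and store their dual basis. Omitting the $i$th stored row leaves the span $\mathbf u_i^\perp$. For every vector $\mathbf y$ in the block, some $i$ satisfies
$$
|\langle\mathbf y,\mathbf u_i\rangle|\le\big(\sin\tfrac{\pi}{2M}+\epsilon\big)\|\mathbf y\|.
$$
Omit one such row per block and let $\epsilon\to0$. This gives $1-\delta^\star\le\sin^2\frac{\pi}{2M}\le\pi^2\eta^2$.

*Part 2, lower bound on the error.* We use the volume argument of [3] in $\mathbb R^{d\times b}$. By [18, Lemma 2.2], for $\epsilon<\eta$, the projection of a uniform unit vector in $\mathbb R^{db}$ onto a fixed $jb$-dimensional subspace has squared norm at most $\epsilon$ with probability at most $(e\epsilon/\eta)^{jb/2}$.

Each selection leaves an orthogonal complement of dimension at least $jb$. If a dictionary achieves squared error at most $\epsilon<\eta$ on every unit $\mathbf Y$, a union bound gives
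$$
1\le\binom Ns\Big(\frac{e\epsilon}{\eta}\Big)^{jb/2}.
$$
Since $r\log(e/\eta)\le j$,
$$
\binom Ns=\binom{d+r}{j+r}\le\Big(\frac e\eta\Big)^{j+r}\le\Big(\frac{e^2}\eta\Big)^{j}.
$$
Thus $\epsilon\ge e^{-5}\eta^{1+2/b}$. This bound also holds trivially when $\epsilon\ge\eta$.

*Part 2, construction.* Let $\|\mathbf Y\|_F=1$ and $\tau=3(4\eta)^{1/b}$.

If $\tau\ge1$, use (3) with $\boldsymbol\mu=0$, and let $J$ index the $j+1$ shortest rows. The squared error is at most $2\eta\le2\eta\tau^2$.

If $\tau<1$, note that at least $d/2$ rows lie in the ball of radius $\rho=\sqrt{2/d}$ in $\mathbb R^b$. This ball is covered by at most $(3/\tau)^b=1/(4\eta)$ balls of radius $\tau\rho$. One of them contains at least $2j\ge j+1$ rows. Let $\boldsymbol\mu$ be its center, and let $J$ index $j+1$ of those rows. Then (3) activates $s$ stored rows and has squared error at most $(j+1)\tau^2\rho^2\le4\eta\tau^2$.

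In both cases the squared error is at most $576\,\eta^{1+2/b}$. $\square$
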